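# Single-Way Maximum-Lifetime Multicast with Directional Antennas: Approximation Algorithms & Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A root in a wireless network sends data to a set of terminals along one tree. Antennas are directional, so a node pays separately for each of its children, and the goal is to maximize the time until the first battery is empty. Lewin-Eytan, Naor and Orda studied the two-way version of this problem and left the single-way version open.

We show that, on general graphs with symmetric transmission powers, its approximability is governed by one parameter. This is the *relay ratio* ρ ≥ 1, the largest factor by which the battery of a relay (a node other than the root and the terminals) exceeds that of a neighbor other than the root.

For uniform powers, we give a polynomial-time max{2, ρ}-approximation. It is optimal for every fixed ρ unless P = NP. For non-uniform powers, we give a polynomial-time (ρ + 2)-approximation, and prove that for every fixed ρ any ratio below ρ + 1 is NP-hard.

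In particular, we obtain ratio 3 for multicast with equal batteries and for broadcast with arbitrary batteries. We also prove that broadcast with non-uniform powers and batteries is NP-hard to approximate within any ratio below 5/2. The best published bounds we know of for broadcast are 5 and 2.

## 1 Introduction

The nodes of a stationary wireless network run on batteries, and a session ends when one of its transmitters is exhausted. A routing tree should therefore be judged by its most heavily loaded node. With directional antennas, each transmission reaches one recipient, so the load of a node is its weighted degree divided by its battery. Maximizing the lifetime in this environment is NP-hard [16].

Lewin-Eytan, Naor and Orda [13] gave approximation algorithms for *two-way* multicast, in which both endpoints pay for a tree edge. Their ratios are 2 for uniform powers and O(log² n) in general. This is an undirected problem, and constant ratios follow from later work on weighted degree constraints [8]. In ordinary *single-way* multicast only the sender pays. The algorithms of [13] do not apply to this case, and it is posed there as an open issue.

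The difficulty is that a link may be cheap for one endpoint and prohibitive for the other, even when both need the same power. The problem then resembles the degree-bounded directed Steiner tree problem, which has logarithmic hardness [7]. The known degree guarantees for it are polylogarithmic in quasi-polynomial time [10] and O(n^ε) in polynomial time [1].

More is known for broadcast, where all nodes must be reached. For unit weights, Bansal, Khandekar and Nagarajan [2] find a spanning arborescence that exceeds each out-degree bound by at most two. For general weights, Nutov [14] exceeds each bound by a factor of at most 5, which gives a 5-approximation for the lifetime (see also [15]). A lower bound of 2 follows from the Hamiltonian path problem.

In this work we determine the approximability of single-way multicast in terms of the relay ratio ρ. The answer is exact for uniform powers, and within an additive 1 for non-uniform powers. Neither bound depends on the size of the network or on how the batteries of the terminals compare with one another. Table 1 lists the results.

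| Powers | Session | Polynomial-time ratio | NP-hard below |
|---|---|---|---|
| Uniform | Multicast | max{2, ρ} | max{2, ρ} |
| Non-uniform | Multicast | ρ + 2 | max{5/2, ρ + 1} |
| Non-uniform | Broadcast | 3 | 5/2 |

*Table 1. Results for general graphs with symmetric powers and relay ratio at most ρ. In the hardness results, ρ is a fixed rational number.*

All the algorithms use one rounding theorem for directed Steiner trees. It applies when every arc leaving a relay has a reverse arc, and it bounds the number of heavy arcs at each node for all weight thresholds at once. Its proof does not use the iterative relaxation of [2, 14]. Instead, it turns a fractional solution into an acyclic flow, adding at most one unit of flow at each node. An acyclic flow can then be rounded to a tree by flow integrality.

Several ingredients come from earlier work. The division of a node into slots is due to Shmoys and Tardos [18]. Paying one extra arc per node for an improvement is familiar from local search for low-degree trees [9, 11]. Our cyclic exchanges are in the spirit of those of Dinitz, Garg and Goemans [4].

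Section 2 defines the model, and Section 3 proves the rounding theorem. Sections 4 and 5 treat uniform and non-uniform powers, respectively. Section 6 concludes.

## 2 The Single-Way Environment: Model & Problem Formulation

We use the single-recipient model of [13]. The network is an undirected graph G = (V, E) with n nodes. Node v has a battery b(v) > 0. Transmitting over an edge e, in either direction, takes power p(e) > 0. All numbers are rational, and no geometric structure is assumed.

We are given a root r and a nonempty set of terminals N ⊆ V∖{r}, all reachable from r. The remaining nodes are *relays*. The *broadcast* problem is the case with no relays. We view each edge as two opposite arcs and discard the arcs entering r.

**Definition 1.** A *multicast tree* is an out-tree T rooted at r that contains N. The *load* of a node v is

$$\lambda_T(v)=\frac{1}{b(v)}\sum_{(v,u)\in T}p(v,u).$$

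The load of T is the largest load of a node, and the *lifetime* of T is the reciprocal of its load.

We denote the minimum load of a multicast tree by λ\*. An α-approximation for the lifetime is thus a tree of load at most αλ\*.

**Definition 2.** The *relay ratio* of an instance is the least ρ ≥ 1 such that b(u) ≤ ρ·b(v) for every relay u and every neighbor v ≠ r of u.

The relay ratio is 1 for broadcast, and also when all batteries are equal.

## 3 The Bounded Out-Degree Steiner Tree Problem

Let D = (V, A) be a directed graph with m arcs, arc weights p, and no arc entering r. Let A_θ(v) be the set of arcs that leave v and have weight at least θ.

A *fractional tree* is a rational vector x ≥ 0 on A with the following property: for every S ⊆ V∖{r} that contains a terminal, the arcs entering S have total value at least 1. We call D *reversible at relays* if (v, u) ∈ A whenever (u, v) ∈ A and u is a relay. The reverse arc may have any weight, and x may vanish on it.

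**Theorem 1.** *Let D be reversible at relays, and let x be a fractional tree. One can find in polynomial time a multicast tree T ⊆ A such that, for every node v and every θ,*

$$|T\cap A_\theta(v)|\le \lceil x(A_\theta(v))\rceil+1. \tag{1}$$

The rest of this section proves the theorem. We may assume x ≤ 1, since truncating at 1 leaves a fractional tree.

### 3.1 States

The algorithm maintains a growing set H of *committed* nodes, with r ∈ H. The other nodes are *open*. An open node is *live* if it has a directed path, possibly of length zero, that consists of open nodes and ends at a terminal. Let L be the set of live nodes. An open node with an arc into L is itself live. The *demand* of a live node w is

$$\mu(w)=\sum_{v\in H}x(v,w).$$

Each committed node v owns a list of *slots*. Each slot holds some of the arcs leaving v. We work in an auxiliary network with three kinds of nodes: the slots, the open nodes, and the nodes of H∖{r}, which we call *sinks*. The arcs of this network are called *links*:

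- There is a link (s, w) for every arc (v, w) held by a slot s.
- There is a link (u, w) for every arc (u, w) with u open.

No link enters a slot or leaves a sink. Every link is a copy of an arc of D.

A *state* consists of H, the slots, a vector f ≥ 0 on the links, and a vector d ≥ 0 on the links from slots to live nodes. We write f^in, f^out, d^in and d^out for the totals entering and leaving a node. A state must satisfy:

- **(i)** f^out(s) + d^out(s) ≤ 1 for every slot s.
- **(ii)** f^in(v) = 1 for every sink v.
- **(iii)** f^out(v) ≤ f^in(v) ≤ 1 for every open node v.
- **(iv)** f^in(v) − f^out(v) + d^in(v) ≥ μ(v) for every live node v.
- **(v)** The arcs of D that have a copy with positive f form an acyclic graph.

We call f the *flow*. The vector d represents the part of x that has not yet been turned into flow. It can meet a demand, but it cannot be forwarded, and it plays no role in (v).

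### 3.2 Committing a Node

Let v be an open node with f^in(v) = 1. We commit v as follows.

1. Scan the arcs e leaving v in order of non-increasing weight. For each, lay down an interval of length f(e), followed by an interval of length x(e). The intervals are placed consecutively on the real line, starting at 0.
2. Cut the line at the integers. Each unit segment that overlaps some interval in positive length becomes a slot of v. It holds the arcs whose intervals it overlaps in positive length.
3. For an arc (v, w) held by a slot s, let f(s, w) and d(s, w) be the overlaps of s with the first and the second interval of the arc, respectively.
4. Add v to H. Discard all values of d on links whose head is not live.

**Lemma 1.** *Committing v produces a state. For every θ, at most ⌈x(A_θ(v))⌉ + 1 slots of v hold an arc of A_θ(v).*

*Proof.* The new slots satisfy (i), and v satisfies (ii). The total flow on the copies of each arc is unchanged, which gives the rest of (ii), as well as (iii) and (v). A node w that is live now was live before, and both μ(w) and d^in(w) grow by x(v, w). This gives (iv).

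The intervals of the arcs in A_θ(v) form an initial segment of the line. Its length is at most x(A_θ(v)) + 1, since f^out(v) ≤ 1. ∎

The initial state has H = {r} and f = 0, and is obtained by applying the same construction to r. The bound of Lemma 1 holds for r as well. Slots never change once they are created.

### 3.3 Rerouting

Suppose that some terminal is open and that f^in(v) < 1 for every open v. We reroute the flow so that another node can eventually be committed. To protect (v), flow toward the sinks will be allowed only on links that already carry such flow.

An open node is a *carrier* if a path of links with positive flow leads from it to a sink. Let C be the set of carriers, and let Z = L∖C. The *backbone* K is the set of links with positive flow whose head is a carrier or a sink. The tail of a backbone link is a slot or a carrier, and every carrier is the tail of some backbone link.

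Consider the undirected graph whose nodes are the slots, carriers and sinks, and whose edges are the links of K. We call its connected components *groups*. For a group g, let σ(g) be its number of slots and τ(g) its number of sinks.

**Lemma 2.** *One can find in polynomial time a set F of links, consisting of one link into each node of Z, such that:*

*(a) following F backward from any node of Z leads to a slot or a carrier;*

*(b) for every group g, at most σ(g) − τ(g) links of F leave the slots of g.*

*Proof.* Call a strongly connected component J of D[L] a *source* if no arc of D[L] enters it. No arc from an open node enters a source, since the tail of such an arc would be live.

Every source J contains a terminal. Otherwise J consists of relays. Its nodes are live, so some arc (u, v) leads from J to L∖J. By reversibility, the arc (v, u) exists and enters J, a contradiction.

All arcs entering J come from H, so Σ_{w∈J} μ(w) ≥ 1. Summing (iv) over J shows that the links from slots into J have total (f + d)-value at least 1.

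Now fix a group g. All flow entering its carriers and sinks arrives on backbone links within g. Each sink absorbs one unit, and by (iii) no carrier creates flow. The slots of g therefore send at least τ(g) units on the backbone. By (i), their links into Z have total (f + d)-value at most σ(g) − τ(g).

We thus have a fractional assignment of the sources contained in Z to the groups, in which g has the integer capacity σ(g) − τ(g). By the integrality of bipartite matching, there is an integral assignment in its support. For each source J ⊆ Z, put into F one link that enters J from a slot of its assigned group. Let Q be the set of heads of these links.

Every source now contains a node of Q ∪ (C ∩ L), so all of L is reachable from this set in D[L]. Grow a directed forest in D[L] rooted at this set, and add its arcs to F. These arcs are links with open tails, so (b) still holds. ∎

The *F-path* of a node of Z is the path given by (a), directed toward that node. The F-path of a slot or a carrier is trivial. The *territory* of a group g consists of its carriers and of the nodes of Z whose F-path starts in g. Every live node lies in some territory.

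Let O be the set of links into Z that are not in F. We keep C, Z, K, F and the groups fixed, and solve the following linear program in (f, d):

$$\text{(R-LP)}\qquad \text{maximize}\quad \sum_{\text{slots }s} f^{\rm out}(s)-\sum_{e\in O}f(e)$$

subject to (i)–(iv), f ≥ 0, d ≥ 0, and f = 0 outside K ∪ F ∪ O.

The program is bounded. To see that it is feasible, let Y be the set of open nodes that are neither live nor carriers. In the current state, a link with positive flow outside K ∪ F ∪ O has its head in Y. Also, a link with positive flow and tail in Y has its head in Y. Deleting the flow on all links with head in Y therefore leaves Y without flow, while other nodes lose only outgoing flow. The result is a feasible point.

**Lemma 3.** *An optimal vertex (f′, d′) of R-LP is a state, and its backbone is contained in K. Moreover, either f′^in(v) = 1 for some open node v, or f′ vanishes on some link of K.*

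*Proof.* No link of K has its tail in Z, so under f′ no flow leaves Z. Hence no node of Z becomes a carrier, and the new backbone is contained in K.

Suppose that some cycle violates (v). If it avoids Z, all its arcs have copies in K, contradicting (v) for the old state. Otherwise it lies within Z. It then contains a link of O, since F has no cycle. Reducing the flow around it preserves feasibility and increases the objective, a contradiction. So (f′, d′) is a state.

For the last assertion, assume that f′^in(v) < 1 for every open v and that f′ > 0 on all of K. We derive a contradiction.

Call a group *active* if its territory is nonempty. There is an active group, since L ≠ ∅. A node is *fed by* g if it is a slot of g, or if it lies in the territory of g and f′ is positive on every link of its F-path.

Let a be fed by g, and let t be in the territory of g. Walk from a backward along its F-path, then through the backbone of g to the start of the F-path of t, and then forward to t. A *transfer from a to t* adds ε to each link that this walk traverses forward, and subtracts ε from each link that it traverses backward.

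A transfer adds ε to f^out − f^in at a and subtracts ε from it at t. It leaves this difference unchanged elsewhere, and it changes neither d nor the flow on O. By our assumptions, any fixed number of transfers with small enough ε preserves nonnegativity and the bounds f^in ≤ 1 at open nodes.

*Step 1: every slot of an active group satisfies (i) with equality.* Otherwise, a transfer from that slot to a node of the territory is feasible and increases the objective by ε.

*Step 2: some active group has no leak.* A *leak* of g is a link (a, t), with a fed by g, such that either d′(a, t) > 0, or (a, t) ∈ O and f′(a, t) > 0. The head of a leak is live, so it lies in the territory of an active group.

Suppose that every active group has a leak. Following leaks, we find groups g₁, …, g_ℓ (ℓ ≥ 1) with leaks (a_i, t_i), such that t_i is in the territory of g_{i+1}. Indices are taken modulo ℓ. For every i, subtract ε from the positive variable that makes (a_i, t_i) a leak, and perform a transfer from a_{i+1} to t_i.

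The left-hand sides of (i), (ii) and (iv) do not change, and f^in − f^out does not decrease at any open node. So the new point is feasible. For a leak through d, the flow out of the slot a_i has grown by ε. For a leak through O, the flow on O has dropped by ε, and the combined change does not affect the outflow of any slot. The objective has thus increased by ℓε, a contradiction.

*Step 3: the backbone of an active group g without leaks contains an undirected cycle.* By Step 1 and the absence of leaks, every slot s of g sends one unit of flow on links of K ∪ F.

Suppose that s sends this unit on a single link (s, v). Then v is not open, so it is a sink. Since f′ is positive on K, no other backbone link touches s or v, and so g = {s, v}. Then g has no carrier, and by Lemma 2(b) no link of F leaves s. This contradicts the fact that g is active.

Hence at least 2σ(g) links of K ∪ F leave the slots of g. By Lemma 2(b), at least σ(g) + τ(g) of them are in K. In addition, a link of K leaves every carrier of g. So g has at least as many backbone links as nodes, and it contains a cycle.

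Finally, push a small amount of flow around this cycle, adding on forward links and subtracting on backward links. This leaves f^out − f^in unchanged at every node, and it is feasible in both directions. Thus (f′, d′) is not a vertex, a contradiction. ∎

### 3.4 The Rounding Algorithm

**Algorithm 1** Bounded Out-Degree Steiner Tree

```
1: Construct the initial state.
2: while some terminal is open do
3:     if some open node v has f^in(v) = 1 then
4:         Commit v.
5:     else
6:         Compute the backbone, the groups, and the set F.
7:         Replace (f, d) by an optimal vertex of R-LP.
8:     end if
9: end while
10: Find an integral solution of (i)-(iii) within the support of f.
11: return the set T of arcs of D whose copies it uses.
```

**Claim 1.** *Algorithm 1 runs in polynomial time.*

*Proof.* The two intervals of an arc have total length at most 2, so each arc has at most three copies. The network therefore has size O(m + n). At most n nodes are committed. By Lemma 3, each rerouting either permits a commitment or shrinks the backbone, so there are O(m) reroutings between commitments.

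The coefficients of R-LP are 0 and ±1, and its right-hand sides are 0, 1 and sums of entries of x. The previous flow determines only which variables are present. Hence the sizes of the numbers do not accumulate over the iterations. ∎

*Proof of Theorem 1.* When the loop ends, no node is live and d is empty. Conditions (i)–(iii) then describe a flow problem with integral supplies, demands and node capacities. Since f is feasible, the integral solution of line 10 exists and can be found in polynomial time.

In T, every sink has exactly one entering arc. Every open node has at most one entering arc, and it has a leaving arc only if it has an entering arc. By (v), T is acyclic. Following entering arcs backward from any node of T therefore ends at r. All terminals are sinks, so T is a multicast tree.

An open node has at most one leaving arc in T. A committed node has at most one leaving arc per slot. Lemma 1 now gives (1). ∎

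## 4 Uniform Powers, Arbitrary Batteries

In this section all edges have the same power, which we scale to 1.

### 4.1 Maximum Lifetime Approximation

The optimum λ\* is one of the values j/b(v), where v ∈ V and 1 ≤ j < n. For such a value λ, put B(v) = ⌊λb(v)⌋. We test whether there is a fractional tree in which the arcs leaving each node v have total value at most B(v). This is a linear program with a minimum-cut separation oracle. Let λ be the least value that passes the test, and let x be a solution. Then λ ≤ λ\*.

Call an arc *affordable* if its tail v has B(v) ≥ 1. Let D consist of the affordable arcs, together with the reverses of the affordable arcs that leave relays. Then D contains the support of x and is reversible at relays. We apply Algorithm 1 to D and x.

**Theorem 2.** *For uniform powers and relay ratio ρ, a max{2, ρ}-approximate multicast tree can be found in polynomial time.*

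*Proof.* By Theorem 1, each node v has at most B(v) + 1 children. If B(v) ≥ 1, its load is at most 2B(v)/b(v) ≤ 2λ.

Suppose that B(v) = 0 and v has a child u. Then u is its only child, and (v, u) is the reverse of an affordable arc. So u is a relay with λb(u) ≥ 1, and v ≠ r. The load of v is 1/b(v) ≤ ρ/b(u) ≤ ρλ. ∎

### 4.2 Hardness

We use the following result on set cover [3]. For every constant c, given a set system and an integer k, it is NP-hard to distinguish the case that k sets cover all elements from the case that every cover has at least ck sets.

**Theorem 3.** *Fix a rational ρ ≥ 1. For uniform powers and relay ratio at most ρ, it is NP-hard to approximate the lifetime within any ratio below max{2, ρ}.*

*Proof.* A broadcast instance with unit batteries has a tree of load 1 if there is a Hamiltonian path starting at r. Otherwise every tree has load at least 2. This gives the bound 2, so we may assume ρ ≥ 2.

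Given a set system, let b(r) = k. For each element e, create a terminal t_e with battery 1/ρ. For each set S, create a path of relays u_{S,e} (e ∈ S) with battery 2, and join its first node to r. Join each u_{S,e} to t_e through a new relay with battery 1. The relay ratio is ρ.

A cover with k sets gives a tree of load at most 1. Conversely, in a tree of load below ρ no terminal transmits. The sets whose paths are entered from r then form a cover, and there are fewer than ρk of them. ∎

## 5 Non-Uniform Powers, Arbitrary Batteries

### 5.1 Maximum Lifetime Approximation

For a value λ, put B(v) = λb(v), and call an arc (v, u) *affordable* if p(v, u) ≤ B(v). Let LP(λ) ask for a fractional tree x, supported on the affordable arcs, such that

$$\sum_u p(v,u)\,x(v,u)\le B(v)\qquad\text{for all } v. \tag{2}$$

The least λ for which LP(λ) is feasible satisfies λ ≤ λ\*, and it can be computed in polynomial time. Indeed, the set of affordable arcs changes only at the values p(v, u)/b(v). For each such value β, we fix the arcs affordable at β and minimize λ ≥ β by linear programming.

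Take this least λ and a solution x. As before, let D consist of the affordable arcs and the reverses of the affordable arcs that leave relays. We apply Algorithm 1 to D and x.

**Theorem 4.** *For arbitrary symmetric powers and relay ratio ρ, a (ρ + 2)-approximate multicast tree can be found in polynomial time. For broadcast the ratio is 3, even if the powers are not symmetric.*

*Proof.* An added arc (v, u) has power at most B(u) ≤ ρB(v). So every arc of D leaving v has power at most ρB(v). Since x vanishes on arcs that are not affordable, (1) gives

$$|T\cap A_\theta(v)|\le\begin{cases}x(A_\theta(v))+2, & 0<\theta\le B(v),\\ 1, & B(v)<\theta\le\rho B(v),\\ 0, & \theta>\rho B(v).\end{cases}$$

The power spent by v is the integral of the left-hand side over θ > 0. The integral of x(A_θ(v)) is the left-hand side of (2). The power spent by v is therefore at most

$$B(v)+2B(v)+(\rho-1)B(v)=(\rho+2)B(v).$$

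For broadcast, no arcs are added and symmetry is not used. ∎

### 5.2 Hardness: Steiner Tree Case

**Theorem 5.** *Fix a rational ρ ≥ 1. For non-uniform powers, it is NP-hard to approximate the lifetime within any ratio below ρ + 1, even if every relay has battery ρ and every other node has battery 1.*

*Proof.* We again reduce from set cover. Create a relay u_S for each set S, and a relay u_{S,e} for each e ∈ S. Create two terminals t_e and t′_e for each element e. The edges and their powers are

$$p(r,u_S)=\frac1k,\qquad p(u_S,u_{S,e})=\frac{\rho}{|S|},\qquad p(u_{S,e},t_e)=\rho,\qquad p(t_e,t'_e)=1.$$

A cover with k sets gives a tree of load at most 1.

In every tree, t_e transmits to t′_e. If the load is below ρ + 1, then t_e cannot also transmit to a relay. The children of r then correspond to a cover, and there are fewer than (ρ + 1)k of them. ∎

### 5.3 Hardness: Spanning Tree Case

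Broadcast contains scheduling on unrelated machines, which is NP-hard to approximate below 3/2 [12]. We add one further unit to this gap by forcing all machines of a scheduling instance to lie on one path of the tree.

We need two reductions from the same 3SAT formula φ. The first is a gap version of the construction of Ebenlendr, Krčál and Sgall [5].

**Lemma 4.** *There are a constant γ > 0 and a polynomial-time reduction from φ to a scheduling instance with q ≥ 2 jobs, each having size 1/2 or 1 and a set of allowed machines, such that:*

- *If φ is satisfiable, all jobs can be scheduled with machine loads at most 1.*
- *Otherwise, every partial schedule with machine loads below 3/2 omits at least γq jobs.*

*Proof.* By [6], 3SAT reduces to 3CNF formulas in which every variable occurs five times, and which are either satisfiable or have a constant fraction of their clauses violated by every assignment. Replace each variable by five copies joined by a cycle of implications. In the resulting formula ψ, each literal occurs in at most two clauses. The gap changes only by a constant factor; let it be δ.

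Create a machine for each literal. Each variable gives a job of size 1, allowed on its two literals. Each clause gives a job of size 1/2, allowed on its literals. Given a satisfying assignment, place each variable job on its false literal and each clause job on a true literal. All loads are then at most 1.

Consider a partial schedule with loads below 3/2 that omits j jobs. Declare false each literal that holds a variable job, and set the remaining variables arbitrarily. No clause job shares a machine with a variable job. So a clause is violated only if its own job, or the job of one of its variables, is omitted. Hence at most 4j clauses are violated. Since ψ has at least q/4 clauses, we may take γ = δ/16. ∎

For the second reduction, a *selection system* consists of *selectors*, each with a finite set of values, and a list of *tests*. A test is a sequence of k pairs (selector, value). A *selection* gives a value to each selector, and it *hits* the pair (u, a) if it gives u the value a. The use of pairwise inconsistent answers in the next proof follows Feige [6].

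**Lemma 5.** *For every fixed k ≥ 2, there is a polynomial-time reduction from φ to a selection system such that:*

- *If φ is satisfiable, some selection hits at most one pair of each test.*
- *Otherwise, every selection hits all k pairs of some test.*

*Proof.* By the PCP theorem and parallel repetition [17], φ reduces in polynomial time to a label cover instance. This is a bipartite graph with sides U and W, constant-size label sets, and a map π_{uw} from the labels of u to the labels of w for each edge uw. An edge is satisfied if π_{uw} maps the label of u to the label of w. If φ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a 1/k fraction of them.

The selectors are the nodes of U, and their values are their labels. We list a test ((u₁, a₁), …, (u_k, a_k)) whenever the u_i have a common neighbor w such that the k labels π_{u_i w}(a_i) are distinct. There are polynomially many tests.

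A labeling that satisfies all edges hits at most one pair of each test. Conversely, suppose that a selection hits no test completely. Then each w ∈ W receives at most k − 1 distinct projected labels. Giving w the most frequent one satisfies at least a 1/(k − 1) fraction of the edges, so φ is satisfiable. ∎

**Theorem 6.** *For symmetric non-uniform powers and arbitrary batteries, it is NP-hard to approximate the broadcast lifetime within any ratio below 5/2.*

*Proof.* Apply Lemma 4 to φ, and apply Lemma 5 to φ with k = max{2, ⌈3/γ⌉}. Besides r, the network has the following nodes.

- For each test, there are a *spare* node and k copies of the scheduling instance, one attached to each pair of the test. Every machine and every job of every copy is a node.
- For each selector u, there is a *hub* h_u.
- For each value a of u, there is a dummy node. The *chain* P(u, a) starts at this node and continues, in any order, through all machines of all copies attached to (u, a).

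The edges are as follows.

| Edge | Power |
|---|---|
| Consecutive nodes of a chain | 1 |
| The last node of P(u, a) and h_u | 1 |
| Any other node of P(u, a) and h_u | 3 |
| The root and the first node of a chain, or the root and a spare | 3 |
| A job and an allowed machine of its copy | the size of the job |
| A job and the spare of its test | 1/q |

Chain nodes and spares have battery 1, and jobs have battery 1/(3q). The root and the hubs have battery 3n, so their loads never exceed 1.

Suppose that φ is satisfiable, and take the selection given by Lemma 5. For each selector u with value a, route from r along all of P(u, a) to h_u. Let h_u transmit directly to all nodes of its other chains, and let r transmit to the spares.

In each test, at most one copy lies on a selected chain. The spare serves the q jobs of that copy, and its machines only forward along the chain. Every other copy serves its own jobs by the schedule of Lemma 4. The resulting spanning tree has load at most 1.

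Now suppose that φ is unsatisfiable and that a spanning tree T has load below 5/2. No job transmits, since its load would be at least 3. For the same reason, a chain can transmit to its hub only from its last node.

Removing r and the jobs separates h_u and its chains from the rest of the network. The path of T from r to h_u therefore runs along the whole of some chain P(u, a). These chains define a selection, and by Lemma 5 it hits all pairs of some test.

Every machine in the k copies of this test spends power 1 on its chain. It thus spends less than 3/2 on jobs. By Lemma 4, at least γq jobs of each copy are children of the spare. The load of the spare is then at least kγ ≥ 3, a contradiction. ∎

Broadcast instances have relay ratio 1, so Theorems 5 and 6 together give the bound max{5/2, ρ + 1} in Table 1. The same chains show that the ratio 3 cannot be improved using only the lower bound of Section 5.1.

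**Claim 2.** *For every k ≥ 3, there is a broadcast instance in which LP(1) is feasible and λ\* ≥ 3 − 2/k.*

*Proof.* Take k selectors with k values each, and build hubs and chains as above. For each selection (a₁, …, a_k), create one job with battery 1/3. Join it by edges of power 1 to k new machines, the i-th of which lies on P(i, a_i). Join each machine to a private leaf by an edge of power 1 − 2/k.

Choose a uniformly random chain for each selector, and a uniformly random machine for each job. Complete these choices to a spanning tree as in the proof of Theorem 6. Only arcs affordable at λ = 1 are used. Each machine has expected load 1/k + 1/k + (1 − 2/k) = 1, and no other node has load above 1. The average of these trees therefore solves LP(1).

As before, any tree of load below 3 uses a whole chain of each selector. The parent of the job of that selection has load at least 1 + 1 + (1 − 2/k). ∎

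## 6 Conclusions

For single-way multicast with symmetric powers, the best polynomial-time ratio grows linearly with the relay ratio, assuming P ≠ NP. For every fixed ρ, it equals max{2, ρ} with uniform powers. With non-uniform powers, it lies between max{5/2, ρ + 1} and ρ + 2.

We have not determined the exact ratio in the non-uniform case. For broadcast, our bounds 5/2 and 3 are each one more than the bounds 3/2 and 2 of [12] for unrelated machines. It would be interesting to know whether the true thresholds of the two problems also differ by exactly one.

Our hardness instances are general graphs. Better ratios may be possible when the powers are determined by distances in the plane.

## References

[1] É. Bamas, S. Li, and L. Rohwedder. Randomized rounding over dynamic programs. Preprint, 2025.

[2] N. Bansal, R. Khandekar, and V. Nagarajan. Additive guarantees for degree-bounded directed network design. *SIAM Journal on Computing* 39(4), 2009.

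[3] M. Bellare, S. Goldwasser, C. Lund, and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. *STOC*, 1993.

[4] Y. Dinitz, N. Garg, and M. X. Goemans. On the single-source unsplittable flow problem. *Combinatorica* 19(1), 1999.

[5] T. Ebenlendr, M. Krčál, and J. Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. *Algorithmica* 68(1), 2014.

[6] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4), 1998.

[7] P. Fraigniaud. Approximation algorithms for minimum-time broadcast under the vertex-disjoint paths mode. *ESA*, 2001.

[8] T. Fukunaga and H. Nagamochi. Network design with weighted degree constraints. *Discrete Optimization* 7(4), 2010.

[9] M. Fürer and B. Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. *Journal of Algorithms* 17(3), 1994.

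[10] X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, and J. Xian. On approximating degree-bounded network design problems. arXiv:1907.11404.

[11] P. N. Klein, R. Krishnan, B. Raghavachari, and R. Ravi. Approximation algorithms for finding low-degree subgraphs. *Networks* 44(3), 2004.

[12] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46, 1990.

[13] L. Lewin-Eytan, J. Naor, and A. Orda. Maximum-lifetime routing in wireless networks: system optimization & game-theoretic perspectives. Manuscript, August 2006.

[14] Z. Nutov. Approximating directed weighted-degree constrained networks. *Theoretical Computer Science* 412, 2011.

[15] Z. Nutov and M. Segal. Improved approximation algorithms for maximum lifetime problems in wireless networks. *Theoretical Computer Science* 453, 2012.

[16] A. Orda and B.-A. Yassour. Maximum-lifetime routing algorithms for wireless networks. Technical report, Technion, 2004.

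[17] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27(3), 1998.

[18] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62, 1993.
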